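\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bPhi}{\bar\Phi}

\begin{document}
\parskip=6pt
\title{How Often Is a Posterior Claim of Feasibility False?\\ An Exact Trade-off in Constrained Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian algorithms for best feasible arm identification are judged by how fast the posterior concentrates. We ask whether this posterior can be believed when it says that an arm satisfies the constraints. An algorithm has inflation at most $\kappa$ if, as the budget grows, an infeasible arm is declared feasible with posterior confidence $1-\delta$ with probability at most $(\kappa+o(1))\delta$, uniformly in the instance and in $\delta\le1/2$. We determine the largest fraction $c(\kappa)$ of the optimal rate of posterior convergence that such an algorithm can guarantee, and we give an algorithm that attains it. The answer does not depend on the number of arms, the number of constraints or the variances. It satisfies $c(1)=1/2$, $c(2)\approx0.937$ and $c(\kappa)<1$ for all $\kappa$, so every rate-optimal algorithm has unbounded inflation. For top-two Thompson sampling with parameter $\beta$, we compute the limiting probability of certifying an arm that lies on a constraint boundary. It exceeds $\delta$ exactly when $\beta<1/2$.
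\end{abstract}

\section{Introduction}

In best feasible arm identification (BFAI), each of $k$ arms has an unknown mean objective and $m$ unknown mean constraint values. An agent spends a budget of $n$ noisy samples to find the arm with the largest objective among those that meet all the constraints. The standard example is dose finding, where the objective is efficacy and the constraints limit adverse effects.

\citet{yang2025} proposed a top-two Thompson sampling algorithm for this problem, BFAI-TS, which pulls its leading arm with probability $\beta$. They measured performance by the exponential rate at which the posterior probability of a wrong answer vanishes. They identified the best rate $\Gamma_\beta$ for a given $\beta$ and the best rate $\Gamma^*=\Gamma_{\beta^*}$ overall, and they suggested either taking $\beta=1/2$ or learning $\beta^*$ during the experiment.

Such an experiment also produces statements like ``this dose is safe with posterior probability $1-\delta$''. If the sample sizes are fixed in advance, an unsafe dose receives this certificate with probability at most $\delta$. An efficient algorithm, however, gives its leading arm more samples when that arm's safety is in doubt and fewer when it looks secure. This resembles sampling until a test becomes significant. It raises the question of this paper: \emph{how fast can the posterior converge if its claims of feasibility must remain trustworthy?}

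We answer the question exactly. Suppose that false certificates may occur at most $\kappa\ge1$ times as often as their nominal level. Then the largest fraction of $\Gamma^*$ that can be guaranteed on all instances is
\begin{equation}\label{eq:c}
c(\kappa)=\left[\sup_{0<x<y}\left\{\frac{(x/y)^{1-1/\kappa}}{1+x}+\frac{y}{1+y}\right\}\right]^{-1}.
\end{equation}
The upper bound covers all sequential and randomized algorithms, and an explicit two-stage algorithm attains it. At $\kappa=1$ this algorithm gives the leader half of the budget. Thus the share $\beta=1/2$, usually regarded as a convenient default, is minimax optimal once calibration is required. At the other end, no method of tuning $\beta$ can reach $\Gamma^*$ on all instances while keeping the inflation bounded.

We also study BFAI-TS itself at a fixed level $\delta$. When an arm with a winning objective lies on a constraint boundary, we find the limiting probability that it is certified. This limit is above, equal to or below $\delta$ according as $\beta$ is below, equal to or above $1/2$.

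\textbf{Related literature.} Top-two sampling and the posterior rate criterion are due to \citet{russo2020}, who showed in the unconstrained problem that $\beta=1/2$ loses at most a factor of two. The rate function for stochastic constraints goes back to \citet{hunter2013}. \citet{qin2023} developed a tuning-free design principle for pure exploration, and \citet{bian2025} attained the optimal posterior rate without tuning in linear BFAI. These rate guarantees do not bound the frequency of false certificates by a multiple of the nominal level. We show that the full rate is incompatible with any such bound.

The distortion caused by adaptive sampling is well documented. \citet{nie2018} and \citet{shin2019} related the sign of the bias of a sample mean to monotonicity of the sampling rule, and the sign in our result for BFAI-TS agrees with that principle. \citet{wang2026} quantified the distortion of $z$-tests after regret-oriented algorithms. \citet{fan2021} and \citet{kuang2024} derived diffusion limits for Thompson sampling, including random time-change representations of the kind we use, and \citet{han2026} studied inference when optimal arms are tied. Validity can be restored by changing the reported statistic \citep{hadad2021,howard2021}. Here we keep the posterior as the report and optimize over the sampling rule.

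In clinical trials, \citet{armitage1969} and \citet{proschan1995} computed the inflation of the type I error under repeated testing and sample size reassessment, and \citet{chen2004} gave a condition under which reassessment is harmless. Those results concern a single test, whereas in BFAI the test of one arm's safety competes for samples with the other arms. Our upper bound averages a likelihood ratio over the parameter, an idea we take from \citet{robbins1970} and \citet{woodroofe1989}. To our knowledge, the trade-off \eqref{eq:c} and the limit for BFAI-TS are new.

\section{Problem Formulation}

There are $k\ge2$ arms and $m\ge1$ constraints. A pull of arm $i$ returns independent observations with laws $\mathcal N(\mu_{ij},\sigma_{ij}^2)$, $j=0,\dots,m$, where the variances are known and positive. Measure $0$ is the objective. Given thresholds $\gamma_1,\dots,\gamma_m$, define the \emph{margins}
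\[
a_{ij}=(\gamma_j-\mu_{ij})/\sigma_{ij},\qquad j=1,\dots,m.
\]
Arm $i$ is feasible if all its margins are nonnegative. An instance $\mu$ is \emph{regular} if no margin is zero and there is a unique best feasible arm $I^*$. These are the instances of \citet{yang2025}.

An algorithm specifies, for each budget $n\ge k$, a sequential and possibly randomized rule that pulls every arm at least once and makes at most $n$ pulls. Let $N_{n,i}$ and $\mu_{n,ij}$ be the final sample sizes and sample means. Under the flat prior, the posterior $\Pi_n$ makes the coordinates $\theta_{ij}\sim\mathcal N(\mu_{n,ij},\sigma_{ij}^2/N_{n,i})$ independent. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$. The posterior probability that arm $i$ is feasible is
\[
F_{n,i}=\prod_{j=1}^m\Phi(Z_{n,ij}),\qquad Z_{n,ij}=\sqrt{N_{n,i}}\,\frac{\gamma_j-\mu_{n,ij}}{\sigma_{ij}}.
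\]
Let $P_{n,i}\le F_{n,i}$ be the posterior probability that arm $i$ is the best feasible arm.

\textbf{Efficiency.} Take a regular instance, labelled so that $I^*=1$. For a probability vector $\alpha$ and $i\neq1$, put
\[
g=\frac12\min_{1\le j\le m}a_{1j}^2,\qquad
r_i(\alpha)=\frac{(\mu_{10}-\mu_{i0})_+^2}{2(\sigma_{10}^2/\alpha_1+\sigma_{i0}^2/\alpha_i)}+\frac{\alpha_i}{2}\sum_{j=1}^m(-a_{ij})_+^2,
\]
where the first term of $r_i$ is zero if $\alpha_1\alpha_i=0$. The rate of the allocation $\alpha$ is
\[
\Gamma(\alpha;\mu)=\min\Big\{\alpha_1g,\ \min_{i\ne1}r_i(\alpha)\Big\}.
\]
Define
\begin{equation}\label{eq:gamma}
R(\beta)=\max_{\alpha:\,\alpha_1=\beta}\ \min_{i\ne1}r_i(\alpha),\qquad
\Gamma_\beta=\min\{\beta g,R(\beta)\},\qquad
\Gamma^*=\max_{0\le\beta\le1}\Gamma_\beta .
\end{equation}
Each $r_i$ is continuous and concave, and for $\alpha_1>0$ it increases strictly from zero as a function of $\alpha_i$. Hence $R$ is continuous, concave and positive on $(0,1)$. For $\beta\in(0,1)$, the maximum defining $R(\beta)$ is attained at the unique allocation $\alpha^\beta$ that equalizes the $r_i$.

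The \emph{efficiency} of an algorithm is the supremum of the $c\geq 0$ such that
\[
\PP_\mu\Big(-\frac1n\log(1-P_{n,I^*})\ge c\,\Gamma^*(\mu)\Big)\to1\qquad\text{for every regular }\mu .
\]

\textbf{Inflation.} Let
\begin{equation}\label{eq:kappa}
\kappa_n=\sup\left\{\frac{\PP_\mu(F_{n,i}\ge1-\delta)}{\delta}:\ 1\le i\le k,\ \ \mu\text{ with }\min_ja_{ij}\le0,\ \ 0<\delta\le\frac12\right\}.
\end{equation}
The \emph{inflation} of the algorithm is $\limsup_n\kappa_n$. For fixed $n$, the probability of any event is continuous in $\mu$, so the supremum is unchanged if we require $\min_ja_{ij}<0$. We include arbitrarily small $\delta$ because an algorithm with positive efficiency reports exponentially small values of $1-F_{n,I^*}$.

For example, sampling in fixed proportions has $\kappa_n\le1$. Its efficiency is at most $1/k$, as one sees by making the least sampled arm the best feasible one and letting its margin tend to zero.

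\section{BFAI-TS and BFAI-Cal Algorithms}

We first recall BFAI-TS. It does not use the budget, so we may write $\Pi_t$, $N_{t,i}$ and so on for its state after $t$ pulls. It starts with a fixed positive number of samples from each arm. A draw $\theta\sim\Pi_t$ \emph{nominates} its best feasible arm, or a uniformly random arm if it has no feasible arm. With probability $\beta$ the algorithm pulls the nominee of one draw. Otherwise it redraws until a different arm is nominated, and pulls that arm. If $p_{t,i}$ is the probability that a draw nominates $i$, then the next arm $I_{t+1}$ equals $i$ with conditional probability
\begin{equation}\label{eq:phi}
\phi_{t,i}=\beta p_{t,i}+(1-\beta)\,p_{t,i}\sum_{i'\ne i}\frac{p_{t,i'}}{1-p_{t,i'}} .
\end{equation}

To motivate our algorithm, consider a best feasible arm with margin $a$ and share $b(a)$. Its final $z$-score is about $a\sqrt{n\,b(a)}$. The optimal share can fall almost as fast as $a^{-2}$, so very different apparent margins lead to nearly the same $z$-score. An infeasible arm then has many ways to reach that score by chance. We therefore let the share fall no faster than $a^{-2\rho}$, where
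\[
\rho=1-1/\kappa\in[0,1).
\]
Hold $R$ fixed, and let $\beta^*(g)$ be the smallest maximizer of $\min\{\beta g,R(\beta)\}$. The share we use is
\begin{equation}\label{eq:b}
b_\kappa(g)=c(\kappa)\sup_{0<g'\le g}(g'/g)^{\rho}\,\beta^*(g').
\end{equation}
By construction, $g^\rho b_\kappa(g)$ is nondecreasing in $g$.

Taking $x=1$ and $y$ large in \eqref{eq:c} shows that $c(\kappa)<1$, so $b_\kappa\in(0,1)$. Also $c(1)=1/2$. For each $\beta<1$ and all small $g'$ we have $\beta^*(g')g'\ge\min\{\beta g',R(\beta)\}=\beta g'$. Hence $\beta^*(g')\to1$ as $g'\to0$, and $b_1\equiv1/2$.

Algorithm~\ref{alg}, which we call BFAI-Cal, applies \eqref{eq:b} to a pilot estimate. It treats a constraint as satisfied unless the pilot shows a clear violation. The final posterior uses all samples, without modification. For the finitely many budgets with $n<k\lceil n^{3/4}\rceil$, it allocates the samples as equally as possible.

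\begin{algorithm}[ht]
\caption{BFAI-Cal}\label{alg}
\begin{algorithmic}
\REQUIRE $\kappa\ge1$, budget $n$
\STATE Set $n_0=\lceil n^{1/2}\rceil$, $n_1=\lceil n^{3/4}\rceil$ and $\epsilon=n^{-1/8}$.
\STATE Pull each arm $n_0$ times, and compute the empirical objectives and margins $\hat a_{ij}$.
\STATE Replace each $\hat a_{ij}\ge-\epsilon$ by $\min\{\max\{\hat a_{ij},\epsilon\},1/\epsilon\}$. Call the resulting instance $\tilde\mu$.
\IF{$\tilde\mu$ is regular}
\STATE Compute $b=b_\kappa(g)$ and $\alpha=\alpha^{b}$ for $\tilde\mu$.
\ELSE
\STATE Set $\alpha=(1/k,\dots,1/k)$.
\ENDIF
\STATE Round each $n_1+(n-kn_1)\alpha_i$ up or down to an integer $N_{n,i}$, by a rule depending only on $\alpha$, so that $\sum_iN_{n,i}=n$.
\STATE Pull each arm $i$ another $N_{n,i}-n_0$ times.
\ENSURE $\Pi_n$ and an arm maximizing $P_{n,i}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We begin with BFAI-TS. Call $\mu$ a \emph{boundary instance} if the following hold:
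\begin{itemize}
\item $a_{11}=0$, and $a_{1j}>0$ for $j\ge2$;
\item the instance obtained by deleting arm 1 is regular, with best feasible arm 2;
\item $\mu_{10}>\mu_{20}$.
\end{itemize}
Thus arm 1 wins if it is safe, and it lies exactly on one threshold. Put
\[
h(v)=\frac{1}{\beta\Phi(v)+(1-\beta)\bPhi(v)}.
\]

\begin{theorem}\label{thm:ts}
Run BFAI-TS with $\beta\in(0,1)$ on a boundary instance. Fix $\delta\in(0,1)$ and let $z=\Phi^{-1}(1-\delta)$. Then $\PP_\mu(F_{n,1}\ge1-\delta)$ and $\PP_\mu(P_{n,1}\ge1-\delta)$ both converge to
\begin{equation}\label{eq:limit}
\delta+\Big(\frac12-\beta\Big)\varphi(z)\;
\EE\left[\frac{\int_0^1\sqrt u\,\varphi(Y_u)\,h(Y_u)^2\,du}{\int_0^1h(Y_u)\,du}\right],
\qquad Y_u=z\sqrt u+\frac{B_u}{\sqrt u},
\end{equation}
where $B$ is a standard Brownian bridge. In particular, the limit is greater than $\delta$ if $\beta<1/2$, equal to $\delta$ if $\beta=1/2$, and less than $\delta$ if $\beta>1/2$.
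\end{theorem}

The limit depends only on $\beta$ and $\delta$. The reason for the sign is that arm 1 is the leader when it looks feasible and the challenger when it does not. If $\beta<1/2$, unfavourable evidence is therefore revised faster than favourable evidence. Excluding boundary instances from the model does not remove the effect, since for each large $n$ it persists by continuity when arm 1 is slightly infeasible. All six values of $\beta^*$ reported by \citet{yang2025} are below $1/2$.

Our main result concerns all algorithms.

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $m\ge1$, the variances and $\kappa\in[1,\infty)$.
\begin{enumerate}
\item Every algorithm with $\liminf_n\kappa_n\le\kappa$ has efficiency at most $c(\kappa)$. In particular, $\kappa_n\to\infty$ for every algorithm with efficiency $1$.
\item BFAI-Cal has $\limsup_n\kappa_n\le\kappa$ and efficiency $c(\kappa)$.
\end{enumerate}
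\end{theorem}

Part 1 is about the unmodified posterior probability $F_{n,i}$, and uniformity in $\delta$ is essential to it. Its proof uses levels that are exponentially small in $n$, which is the scale on which the posterior rate is defined. Part 2 also controls certificates based on $P_{n,i}$, because $P_{n,i}\le F_{n,i}$. We do not claim Part 1 for those certificates.

\section{Numerical Results}

This section evaluates the two formulas; it involves no simulation. For $\kappa>1$, the function $x^\rho/(1+x)$ increases up to $x=\kappa-1$ and then decreases. Therefore
\[
\frac1{c(\kappa)}=\sup_{y\ge\kappa-1}\left\{\frac1\kappa\Big(\frac{\kappa-1}{y}\Big)^{1-1/\kappa}+\frac y{1+y}\right\}\le1+\frac1\kappa ,
\]
and $c(\kappa)\to1$ as $\kappa\to\infty$. Table~\ref{tab} shows that most of the lost rate is recovered by a moderate tolerance.

\begin{table}[ht]
\centering
\caption{The largest efficiency compatible with inflation $\kappa$.}\label{tab}
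\begin{tabular}{ccccccccc}
\toprule
$\kappa$&1&1.01&1.05&1.1&1.25&1.5&2&5\\
\midrule
$c(\kappa)$&0.500&0.528&0.599&0.660&0.774&0.866&0.937&0.992\\
\bottomrule
\end{tabular}
\end{table}

For BFAI-TS, note that $Y_u\sim\mathcal N(z\sqrt u,1-u)$. The derivative of \eqref{eq:limit} with respect to $\beta$ at $\beta=1/2$ is then
\[
-8\varphi(z)\int_0^1\frac{v^2\varphi(zv)}{(1+v^2)^2}\,dv .
\]
For $\delta=0.05$ this is about $-0.025$, so the distortion is small for a fixed $\beta$ near $1/2$.

\section{Conclusion}

In BFAI, the speed of posterior convergence and the reliability of posterior feasibility claims are in conflict, and \eqref{eq:c} is the exact trade-off. A calibrated posterior costs a factor of two in the worst-case rate, and the optimal rate costs unbounded inflation. The share $1/2$ is both the optimal calibrated choice and the point at which the distortion of BFAI-TS changes sign. Theorem~\ref{thm:ts} treats a fixed level and a fixed boundary instance. We have not determined whether BFAI-TS with $\beta\ge1/2$ has inflation $1$ in the uniform sense of \eqref{eq:kappa}.

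\begin{thebibliography}{99}
\bibitem[Armitage et~al.(1969)]{armitage1969} P.~Armitage, C.~K. McPherson and B.~C. Rowe. Repeated significance tests on accumulating data. \emph{Journal of the Royal Statistical Society A}, 132, 1969.
\bibitem[Bian and Tan(2025)]{bian2025} J.~Bian and V.~Y.~F. Tan. Asymptotically optimal linear best feasible arm identification with fixed budget. \emph{UAI}, 2025. arXiv:2506.02386.
\bibitem[Chen et~al.(2004)]{chen2004} Y.~H.~J. Chen, D.~L. DeMets and K.~K.~G. Lan. Increasing the sample size when the unblinded interim result is promising. \emph{Statistics in Medicine}, 23, 2004.
\bibitem[Fan and Glynn(2021)]{fan2021} L.~Fan and P.~W. Glynn. Diffusion approximations for Thompson sampling. arXiv:2105.09232, 2021.
\bibitem[Hadad et~al.(2021)]{hadad2021} V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118, 2021.
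\bibitem[Han(2026)]{han2026} Q.~Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.
\bibitem[Howard et~al.(2021)]{howard2021} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Hunter and Pasupathy(2013)]{hunter2013} S.~R. Hunter and R.~Pasupathy. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. \emph{INFORMS Journal on Computing}, 25, 2013.
\bibitem[Kuang and Wager(2024)]{kuang2024} X.~Kuang and S.~Wager. Weak signal asymptotics for sequentially randomized experiments. \emph{Management Science}, 70, 2024.
\bibitem[Nie et~al.(2018)]{nie2018} X.~Nie, X.~Tian, J.~Taylor and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}, 2018.
\bibitem[Proschan and Hunsberger(1995)]{proschan1995} M.~A. Proschan and S.~A. Hunsberger. Designed extension of studies based on conditional power. \emph{Biometrics}, 51, 1995.
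\bibitem[Qin and You(2023)]{qin2023} C.~Qin and W.~You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.
\bibitem[Robbins(1970)]{robbins1970} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem[Russo(2020)]{russo2020} D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68, 2020.
\bibitem[Shin et~al.(2019)]{shin2019} J.~Shin, A.~Ramdas and A.~Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? \emph{NeurIPS}, 2019. arXiv:1905.11397.
\bibitem[Wang et~al.(2026)]{wang2026} L.~Wang, Y.~Chen and J.~Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.
\bibitem[Woodroofe(1989)]{woodroofe1989} M.~Woodroofe. Very weak expansions for sequentially designed experiments: Linear models. \emph{Annals of Statistics}, 17, 1989.
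\bibitem[Yang et~al.(2025)]{yang2025} L.~Yang, S.~Gao, C.~Li and Y.~Wang. Stochastically constrained best arm identification with Thompson sampling. arXiv:2501.03877, 2025.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Notations}
We generate an infinite sequence of observations for each arm in advance, and use the same sequences for all budgets. Let $\bar X_{ij}(s)$ be the mean of the first $s$ observations of measure $j$ of arm $i$. Put
\[
\xi_{ij}(s)=\sqrt s\,\frac{\mu_{ij}-\bar X_{ij}(s)}{\sigma_{ij}},\qquad M_t=\max_{i,j}\max_{s\le t}|\xi_{ij}(s)|.
\]
Then $Z_{n,ij}=a_{ij}\sqrt{N_{n,i}}+\xi_{ij}(N_{n,i})$. By the law of the iterated logarithm, $M_t=O(\sqrt{\log\log t})$ almost surely. We also use the elementary bounds
\begin{equation}\label{eq:tail}
\varphi(v+1)\le\bPhi(v)\le e^{-v^2/2}\qquad(v\ge0).
\end{equation}

\subsection{Important Lemmas}
Both lemmas are standard.

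\begin{lemma}\label{lem:mart}
Under BFAI-TS, for each arm $i$ and each uniformly bounded adapted sequence $(v_t)$, almost surely
\[
\sum_{t<n}v_t\big(\mathbf 1\{I_{t+1}=i\}-\phi_{t,i}\big)=o(n^{2/3}).
\]
If $v_t\in\{0,1\}$, then almost surely $\sum_tv_t\mathbf 1\{I_{t+1}=i\}$ and $\sum_tv_t\phi_{t,i}$ are both finite or both infinite.
\end{lemma}
The first statement follows from the Azuma--Hoeffding inequality and the Borel--Cantelli lemma. The second is L\'evy's conditional Borel--Cantelli lemma.

\begin{lemma}\label{lem:lr}
Fix an algorithm, a budget $n$, a pair $(i,j)$ with $j\ge1$, and all means except $\mu_{ij}$. Let $\PP_a$ be the law of the history when $a_{ij}=a$. Then
\[
\frac{d\PP_a}{d\PP_0}=\exp\Big(a\sqrt{N_{n,i}}\,Z_{n,ij}-\frac{a^2N_{n,i}}2\Big).
\]
\end{lemma}
Indeed, the factors that come from the sampling rule cancel, and what remains is the Gaussian likelihood ratio of the $N_{n,i}$ observations.

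\section{Proof of Theorem \ref{thm:ts}}

We first show that the sampling rate of arm 1 is asymptotically a function of the single $z$-score $Z_{t,11}$.

\begin{proposition}\label{prop:reduce}
On a boundary instance, almost surely $F_{t,1}-\Phi(Z_{t,11})\to0$, $P_{t,1}-\Phi(Z_{t,11})\to0$, and
\[
\sum_{t<n}\big|\phi_{t,1}-1/h(Z_{t,11})\big|=o(n).
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:reduce}}
All statements in this proof hold almost surely.

\emph{Arms 1 and 2 are sampled often.} Under $\Pi_t$, each $\theta_{ij}$ lies on a prescribed side of $\mu_{ij}$ with probability at least $\bPhi(M_t)$, independently of the other coordinates. Fix $l\in\{1,2\}$. Require the objective of arm $l$ to lie above its true value and its constraint values to lie below theirs. Require the opposite for every other arm. Such a draw nominates $l$; for $l=2$, this is because it makes arm 1 infeasible. By \eqref{eq:tail}, for all large $t$,
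\begin{equation}\label{eq:lower}
\min\{p_{t,1},p_{t,2}\}\ge\bPhi(M_t)^{k(m+1)}\ge t^{-1/4}.
\end{equation}
Since $\phi_{t,i}\ge\beta p_{t,i}$, Lemma~\ref{lem:mart} gives $N_{t,1},N_{t,2}\ge\sqrt t$ for all large $t$.

\emph{The other arms are negligible.} Fix $i\ge3$. There is a $\Delta>0$ with the following property. If all coordinates of arms 2 and $i$ in a draw are within $\Delta$ of their true values, then arm 2 is feasible in that draw, and arm $i$ is either infeasible or worse than arm 2. Such a draw does not nominate $i$. Hence $p_{t,i}\to0$ if $N_{t,i}\to\infty$. Moreover, by \eqref{eq:tail}, there is a $\lambda>0$ such that $p_{t,i}\le e^{-\lambda\sqrt t}$ for all large $t$ with $N_{t,i}\ge\sqrt t$.

By \eqref{eq:lower}, every denominator in \eqref{eq:phi} is eventually at least $t^{-1/4}$, so $\phi_{t,i}\le t^{1/4}p_{t,i}$. Thus $\sum_t\phi_{t,i}\mathbf 1\{N_{t,i}\ge\sqrt t\}<\infty$, and Lemma~\ref{lem:mart} gives $N_{t,i}\le\sqrt t+O(1)$. The same lemma then gives
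\[
\beta\sum_{t<n}p_{t,i}\le\sum_{t<n}\phi_{t,i}=o(n^{2/3}).
\]
If $N_{t,i}$ stays bounded, the lemma gives $\sum_tp_{t,i}<\infty$, so $p_{t,i}\to0$ in this case too. Writing $e_t=\sum_{i\ge3}p_{t,i}$, we have shown that
\begin{equation}\label{eq:e}
e_t\to0,\qquad\sum_{t<n}t^{1/4}e_t=o(n).
\end{equation}

\emph{Reduction to one score.} Let $\mathcal G$ be the set of draws in which arm 2 is feasible, $\theta_{10}>\theta_{20}$, and arm 1 meets constraints $2,\dots,m$. Then $\Pi_t(\mathcal G)\to1$. A draw in $\mathcal G$ whose nominee is 1 or 2 nominates 1 if and only if $\theta_{11}\le\gamma_1$. Hence each of $p_{t,1}$, $P_{t,1}$ and $F_{t,1}$ is within $e_t+\Pi_t(\mathcal G^c)=o(1)$ of $\Phi(Z_{t,11})$.

Finally, \eqref{eq:phi} gives
\[
\beta p_{t,1}+(1-\beta)(1-p_{t,1})-\phi_{t,1}=(1-\beta)\sum_{i\ne1}p_{t,i}\Big(1-\frac{p_{t,1}}{1-p_{t,i}}\Big).
\]
Each bracket lies in $[0,1]$, and the bracket for $i=2$ equals $e_t/(1-p_{t,2})\le t^{1/4}e_t$. So the right side lies in $[0,2t^{1/4}e_t]$ for large $t$. The proposition follows from \eqref{eq:e}. \qed

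\subsection{Proof of Theorem \ref{thm:ts}}

\emph{A time change.} Since $a_{11}=0$, we may write $Z_{t,11}=V(N_{t,1})$, where $V(s)=W(s)/\sqrt s$ and $W$ is a standard Brownian motion. Let $s_0=\min\{\beta,1-\beta\}$. The function $h$ is Lipschitz and takes values in $[1,1/s_0]$. Proposition~\ref{prop:reduce} and Lemma~\ref{lem:mart} with $v_t=h(Z_{t,11})$ give
\[
\sum_{s=1}^{N_{n,1}-1}h(V(s))=\sum_{t<n}h(Z_{t,11})\mathbf 1\{I_{t+1}=1\}+O(1)=n+o(n)\quad\text{a.s.}
\]
Put $H(s)=\int_0^sh(V(u))\,du$ and $\tau_n=H^{-1}(n)\in[s_0n,n]$. The oscillation of $V$ on $[s,s+1]$ tends to zero almost surely. Hence $H(N_{n,1})=n+o(n)$, and so $N_{n,1}=\tau_n+o(n)$ almost surely.

By Brownian scaling, $(V(n\,\cdot),\tau_n/n)$ has the law of $(V,\tau_1)$. Since $V$ is uniformly continuous on $[s_0/2,1]$, it follows that $V(N_{n,1})-V(\tau_n)\to0$ in probability. Thus $Z_{n,11}$ converges in distribution to $V(\tau_1)$.

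\emph{The law of $V(\tau_1)$.} Let $f$ be smooth with $f'$ compactly supported, and put $\mathcal Lf(v)=f''(v)-vf'(v)$. By It\^o's formula, $f(V(s))$ has drift $\mathcal Lf(V(s))/(2s)$. Optional stopping at the bounded time $\tau_1\ge s_0$ gives
\[
\EE f(V(\tau_1))-\EE f(V(s_0))=\frac12\int_{s_0}^\infty\EE\big[\mathbf 1\{H(s)<1\}\,\mathcal Lf(V(s))\big]\frac{ds}s .
\]
The pair $(H(s),V(s))$ has the law of $(sH(1),W(1))$, and $1/H(1)\ge s_0$. So the right side equals
\[
-\frac12\,\EE\big[\mathcal Lf(W(1))\log(s_0H(1))\big].
\]
Given $W(1)=z$, the process $V$ on $(0,1]$ has the law of $Y$ in \eqref{eq:limit}. Let
\[
\Lambda(z)=\EE\log\int_0^1h\big(z\sqrt u+B_u/\sqrt u\big)\,du ,
\]
which is continuously differentiable by dominated convergence. Since $\varphi\,\mathcal Lf=(\varphi f')'$ and $V(s_0)$ is standard normal, integration by parts yields
\[
\int f'(z)\big[\PP(V(\tau_1)>z)-\bPhi(z)\big]dz=\frac12\int f'(z)\varphi(z)\Lambda'(z)\,dz .
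\]
As $f'$ is arbitrary and tail functions are right-continuous,
\[
\PP(V(\tau_1)>z)=\bPhi(z)+\tfrac12\varphi(z)\Lambda'(z)\qquad\text{for every }z .
\]
In particular, $V(\tau_1)$ has no atoms. Because $h'=(1-2\beta)\varphi h^2$, the right side equals \eqref{eq:limit}. The first two statements of Proposition~\ref{prop:reduce} complete the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

We first prove the upper bound. We then prove two lemmas, which control the rate and the inflation of BFAI-Cal.

\subsection{Proof of Part 1}

Assume that the efficiency is positive, and let $c\in(0,1)$ be smaller than it. Fix $0<x<y$. Since $c(\kappa)<1$, it suffices to prove
\begin{equation}\label{eq:goal}
c\left\{\frac{(x/y)^{\rho}}{1+x}+\frac y{1+y}\right\}\le1 .
\end{equation}

\emph{A family of instances.} For $a\ge0$, let $\PP_a$ refer to the following instance.
\begin{itemize}
\item Arm 1 has $\mu_{10}=0$, $a_{11}=a$, and $a_{1j}=3\sqrt y$ for $j\ge2$.
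\item Each arm $i\ge2$ has $\mu_{i0}=1$, $a_{i1}=-\sqrt{k-1}$, and $a_{ij}=1$ for $j\ge2$.
\end{itemize}
For $a>0$ the instance is regular, with $I^*=1$, $g=a^2/2$ and $R(\beta)=(1-\beta)/2$. Hence $2\Gamma^*=a^2/(1+a^2)$. Write $N=N_{n,1}$ and $Z=Z_{n,11}$.

\emph{Efficiency confines $a\sqrt N$.} The event $M_n\le\log n$ has probability tending to one. On this event,
\[
1-P_{n,1}\ge\Pi_n(\theta_{11}>\gamma_1)\ge\bPhi(a\sqrt N+\log n),
\]
and for each $i\ge2$,
\[
1-P_{n,1}\ge\Pi_n(\theta_{i0}>\theta_{10})\,F_{n,i}\ge\bPhi(2\log n)^m\,\bPhi\Big(\sqrt{(k-1)N_{n,i}}+\log n\Big).
\]
Some $i\ge2$ has $(k-1)N_{n,i}\le n-N$. So \eqref{eq:tail} gives
\[
-2\log(1-P_{n,1})\le\min\{a^2N,\ n-N\}+o(n),
\]
with a deterministic error term. Since $c$ is strictly below the efficiency, for each $a>0$ we have, with $\PP_a$-probability tending to one,
\begin{equation}\label{eq:confine}
\frac{ca^2}{1+a^2}\le\frac{a^2N}{n}\le a^2\Big(1-\frac{ca^2}{1+a^2}\Big)=(1-c)a^2+\frac{ca^2}{1+a^2}.
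\end{equation}
Both bounds increase with $a$. Define $0<v_1<v_2$ and an event $\mathcal E$ by
\[
v_1^2=\frac{cx}{1+x},\qquad v_2^2=y\Big(1-\frac{cy}{1+y}\Big),\qquad
\mathcal E=\{Z_{n,1j}\ge2Z\text{ for all }2\le j\le m\}.
\]
Let $J_n=[v_1\sqrt n,v_2\sqrt n]$. If $a\in[\sqrt x,\sqrt y]$, then \eqref{eq:confine} implies $a\sqrt N\in J_n$. Together with $M_n\le\log n$, it also implies $\mathcal E$ for large $n$, because $Z_{n,1j}-2Z\ge\sqrt{yN}-3\log n$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf_n\int_0^\infty\PP_a\big(\mathcal E,\ a\sqrt N\in J_n\big)\frac{da}a\ge\frac12\log\frac yx .
\end{equation}

\emph{Inflation bounds the same integral.} Apply Lemma~\ref{lem:lr} and Tonelli's theorem, and substitute $u=a\sqrt N$ inside the expectation. The measure $da/a$ is invariant under this substitution, so the random sample size disappears:
\begin{equation}\label{eq:haar}
\int_0^\infty\PP_a\big(\mathcal E,\ a\sqrt N\in J_n\big)\frac{da}a=\int_{J_n}\EE_0\big[\mathbf 1_{\mathcal E}\,e^{uZ-u^2/2}\big]\frac{du}u .
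\end{equation}
On $\mathcal E\cap\{Z\ge z\}$ we have $1-F_{n,1}\le\delta(z):=\bPhi(z)+(m-1)\bPhi(2z)$. Hence $\PP_0(\mathcal E,Z\ge z)\le\kappa_n\delta(z)$ whenever $\delta(z)\le1/2$. For large $n$ and $u\in J_n$, this covers all $z\ge u/4$. Therefore
\[
\EE_0\big[\mathbf 1_{\mathcal E}e^{uZ}\big]\le e^{u^2/4}+\kappa_n\int_{-\infty}^\infty ue^{uz}\delta(z)\,dz
=e^{u^2/4}+\kappa_n\big(e^{u^2/2}+(m-1)e^{u^2/8}\big).
\]
It follows that the lower limit of \eqref{eq:haar} is at most $\kappa\log(v_2/v_1)$. Comparison with \eqref{eq:fatou} gives
\[
\Big(\frac yx\Big)^{1/\kappa}\le\frac{v_2^2}{v_1^2}=\frac yx\cdot\frac{1+x}{c}\Big(1-\frac{cy}{1+y}\Big),
\]
which rearranges to \eqref{eq:goal}. The last assertion of Part 1 follows because $c(\kappa)<1$ for every finite $\kappa$. \qed

\subsection{Two Lemmas for Part 2}

The family above has a linear $R$. The first lemma shows that this is the worst case.

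\begin{lemma}\label{lem:env}
On every regular instance, $\Gamma_{b_\kappa(g)}\ge c(\kappa)\Gamma^*$.
\end{lemma}

\begin{proof}
Write $c=c(\kappa)$ and $\beta_0=\beta^*(g)>0$. By continuity and concavity, $S=\{\beta:\Gamma_\beta\ge c\Gamma^*\}$ is closed and contains $[c\beta_0,\beta_0]$. Also $b_\kappa(g)\ge c\beta_0$. It therefore suffices to show that $b\in S$ whenever
\[
b=c\,(g'/g)^\rho\beta_1>\beta_0,\qquad\beta_1=\beta^*(g'),\quad0<g'\le g .
\]
In this case $\beta_0<b<\beta_1$ and $bg\ge\beta_0g\ge\Gamma^*$. It remains to prove $R(b)\ge c\Gamma^*$.

We have $R(\beta_0)\ge\Gamma^*$. If also $R(\beta_1)\ge\Gamma^*$, concavity finishes the proof. Otherwise $R(\beta_1)<R(\beta_0)$, and concavity gives $R>R(\beta_1)$ on $[\beta_0,\beta_1)$. If $\beta_1g'>R(\beta_1)$ held, a slightly smaller share would then be strictly better than $\beta_1$ at $g'$. Hence
\[
0<\beta_1g'\le R(\beta_1)<\Gamma^* .
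\]
Let $\ell(\beta)=\lambda(1-\beta/q)$ be the line through $(\beta_0,\Gamma^*)$ and $(\beta_1,\beta_1g')$. Then $\lambda>0$, $q>\beta_1$, and $R\ge\ell$ on $[\beta_0,\beta_1]$. Define $0<x<y$ by $\beta_1=q/(1+x)$ and $\beta_0=q/(1+y)$. We obtain
\[
\Gamma^*=\frac{\lambda y}{1+y},\qquad g'=\frac{\lambda x}{q},\qquad g\ge\frac{\Gamma^*}{\beta_0}=\frac{\lambda y}{q}.
\]
Thus $g'/g\le x/y$, and \eqref{eq:c} gives
\[
\frac bq\le\frac{c\,(x/y)^\rho}{1+x}\le1-\frac{cy}{1+y}.
\]
Therefore $R(b)\ge\ell(b)\ge c\lambda y/(1+y)=c\Gamma^*$.
\end{proof}

For the second lemma, take $n_0$, $n_1$ and $\epsilon$ from Algorithm~\ref{alg}, and put
\[
L=\epsilon\sqrt{n_0}\sim n^{1/8},\quad U=\sqrt{n_0}/\epsilon\sim n^{3/8},\quad\eta=1/n_1,\quad T(x)=\min\{\max\{x,L\},U\}.
\]

\begin{lemma}\label{lem:int}
Let $\zeta:\mathbb R\to[0,\infty)$ be measurable and constant on $[U,\infty)$. Suppose that
\begin{equation}\label{eq:slow}
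\zeta(x')\le(1+\eta)\Big(\frac{T(x')}{T(x)}\Big)^{\rho}\zeta(x)\qquad\text{whenever }-L\le x\le x' .
\end{equation}
Then $\int_{\mathbb R}\varphi(x-\zeta(x))\,dx\le\kappa+o(1)$ as $n\to\infty$, uniformly over such $\zeta$.
\end{lemma}

\begin{proof}
Since $\zeta\ge0$, the range $x<-L$ contributes at most $\bPhi(L)$. Let $E_t=\{x\ge-L:|x-\zeta(x)|\le t\}$. Because $\varphi(v)=\int_{|v|}^\infty t\varphi(t)\,dt$, the remaining range contributes $\int_0^\infty|E_t|\,t\varphi(t)\,dt$, where $|E_t|$ is Lebesgue measure. As $\zeta$ is constant on $[U,\infty)$, we always have $|E_t|\le L+U+2t$.

Now let $t\le\log n$, and take $x<x'$ in $E_t$. Then $x'-x\le2t+\zeta(x')-\zeta(x)$. If $x\ge U$, the difference $\zeta(x')-\zeta(x)$ is zero. If $x<U$, then $\zeta(x)\le T(x)+t$, and Bernoulli's inequality gives $(T(x')/T(x))^\rho\le1+\rho(x'-x)/T(x)$. By \eqref{eq:slow}, in both cases
\[
\zeta(x')-\zeta(x)\le\eta(U+\log n)+\rho_n(x'-x),\qquad\rho_n=\rho(1+\eta)\Big(1+\frac{\log n}L\Big).
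\]
Since $\rho_n\to\rho<1$, for large $n$ the set $E_t$ has diameter at most $(2t+\eta(U+\log n))/(1-\rho_n)$. Using $\int_0^\infty2t^2\varphi(t)\,dt=1$, we get
\[
\int_{\mathbb R}\varphi(x-\zeta(x))\,dx\le\bPhi(L)+\frac{1+\eta(U+\log n)}{1-\rho_n}+\int_{\log n}^\infty(L+U+2t)\,t\varphi(t)\,dt .
\]
The right side does not depend on $\zeta$ and tends to $1/(1-\rho)=\kappa$.
\end{proof}

\subsection{Proof of Part 2}

\emph{Efficiency.} Let $\mu$ be regular with $I^*=1$. Almost surely, both $\tilde\mu$ and the vector $\mu_n$ of final sample means converge to $\mu$. So they are eventually regular with best feasible arm 1. A union bound and \eqref{eq:tail} then give
\[
1-P_{n,1}\le\sum_{j=1}^m\bPhi(Z_{n,1j})+\sum_{i\ne1}\Pi_n(\theta_{i0}\ge\theta_{10})F_{n,i}\le(m+k)\,e^{-n\Gamma(N_n/n;\,\mu_n)},
\]
where $N_n=(N_{n,1},\dots,N_{n,k})$. The allocation $\alpha$ chosen by the algorithm satisfies $N_n/n-\alpha\to0$. The function $\Gamma$ is uniformly continuous on the product of the simplex and a small closed ball around $\mu$. By Lemma~\ref{lem:env}, almost surely
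\[
\Gamma(N_n/n;\mu_n)=\Gamma(\alpha;\tilde\mu)+o(1)\ge c(\kappa)\Gamma^*(\tilde\mu)+o(1)=c(\kappa)\Gamma^*(\mu)+o(1).
\]
So the efficiency is at least $c(\kappa)$.

\emph{Inflation.} Fix any $\mu$ and a pair $(i,j)$ with $a_{ij}\le0$, and write $Z=Z_{n,ij}$. If $\delta\le1/2$, then $F_{n,i}\ge1-\delta$ implies $Z\ge\Phi^{-1}(1-\delta)\ge0$. The likelihood ratio in Lemma~\ref{lem:lr} is at most one when $a\le0$ and $Z\ge0$, so we may assume $a_{ij}=0$. It suffices to show that $Z$ has density at most $(\kappa+o(1))\varphi(z)$ on $z\ge0$, uniformly in $\mu$ and $z$.

Condition on the pilot observations of all pairs other than $(i,j)$. The variable $X=\sqrt{n_0}\,\hat a_{ij}$ is standard normal. The share $\alpha_i$ and the sample size $N_{n,i}$ are functions $\alpha_i(X)$ and $N(X)$ of it.

For $x\ge-L$, the margin $(i,j)$ of $\tilde\mu$ equals $T(x)/\sqrt{n_0}>0$. In particular, $N$ is constant on $[U,\infty)$. Whether $\tilde\mu$ is regular does not depend on $x\ge-L$, and if it is regular, neither do its best feasible arm and its rate functions $r_{i'}$. Hence $\alpha_i$ is constant on $[-L,\infty)$ unless $\tilde\mu$ is regular with best feasible arm $i$. In that remaining case,
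\[
\alpha_i(x)=b_\kappa(g(x)),\qquad g(x)=\tfrac12\min\{T(x)^2/n_0,\ C\},
\]
where $C\in(0,\infty]$ does not depend on $x$. For $x\le x'$ we have $1\le g(x')/g(x)\le(T(x')/T(x))^2$. Since $g^\rho b_\kappa(g)$ is nondecreasing, in all cases
\[
\alpha_i(x)\le\Big(\frac{T(x')}{T(x)}\Big)^{2\rho}\alpha_i(x')\qquad(-L\le x\le x').
\]
The same inequality holds for $n_1+(n-kn_1)\alpha_i$. Rounding changes this number by a factor of at most $1+\eta$ in either direction. Put $w(x)=\sqrt{n_0/N(x)}$. Then for each $z\ge0$, the function $\zeta(x)=zw(x)$ satisfies the assumptions of Lemma~\ref{lem:int}.

Given $X=x$, the variable $Z$ is normal with mean $w(x)x$ and variance $s(x)^2=1-w(x)^2\in[1-n_0/n_1,1]$. By the symmetry of the bivariate normal density, the density of $Z$ at $z\ge0$ is
\begin{align*}
\int\frac{\varphi(x)}{s(x)}\,\varphi\Big(\frac{z-w(x)x}{s(x)}\Big)dx
&=\varphi(z)\int\frac1{s(x)}\,\varphi\Big(\frac{x-zw(x)}{s(x)}\Big)dx\\
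&\le\frac{\varphi(z)}{\sqrt{1-n_0/n_1}}\int\varphi\big(x-zw(x)\big)\,dx\ \le\ (\kappa+o(1))\varphi(z).
\end{align*}
The $o(1)$ term depends only on $n$ and $\kappa$. Averaging over the conditioning gives $\limsup_n\kappa_n\le\kappa$. By Part 1, the efficiency of BFAI-Cal is then exactly $c(\kappa)$. \qed

\end{document}
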